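# A Short Proof of Convergence and Communication Rate Decay in Event-Triggered Distributed Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Xing, Wu and Johansson introduced a distributed estimator in which a sensor transmits only after its estimate has moved by more than a decaying threshold. They proved mean-square and almost-sure convergence rates and showed that the communication rate decays polynomially. We give a short, self-contained proof of all three theorems. Both convergence rates follow from one scalar drift inequality. The communication rate is bounded by comparing the number of messages in a time window with the expected distance travelled by the estimate. This step does not use almost-sure convergence, and it enlarges the range of decay exponents from $\gamma<2\mu/(2\mu+1)$ to $\gamma<\mu$, where $\mu\in[1/2,1)$ measures how slowly the thresholds decay. One order condition in the original hypotheses is taken in the sense in which the original proof uses it. An example shows that this is necessary.

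## 1. Introduction

Sensors that each observe part of an unknown parameter must exchange information to recover all of it. As their estimates settle, successive messages become nearly identical, and most of them can be withheld. He, Xing, Wu and Johansson [1] made this precise for directed networks with random, non-stationary measurement matrices: their estimator converges at a guaranteed rate while the fraction of time spent transmitting tends to zero.

### A. Motivation and Challenges

Two features make the analysis in [1] long. First, the error contracts only in conditional mean and only over blocks of several steps. The proof in [1] therefore estimates products of random matrices and develops a convergence theorem for general linear recursions, with separate expansions for mean-square and almost-sure convergence. Second, the transmission times are random and depend on the whole trajectory. They are controlled in [1] by a lower bound on each gap between them, which requires almost-sure convergence and a pathwise bound on the noise.

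### B. Related Work

The proof in [1] is the only one we know for these theorems. Its treatment of gaps goes back to [2], where the measurement matrices are constant. Conditional excitation conditions for time-triggered networks are studied in [3]. The later work [4] obtains decaying data rates for a different algorithm, with binary messages and randomized triggering over an undirected graph, and uses the squared error as a Lyapunov function.

Our tools are known. Comparing an iterate with its value a few steps earlier is used in [5] and in the multistep Lyapunov method of [6], which is the closest precedent for Lemma 4.1. Dividing the error by a power of the step size is standard [7] and is also done in [1]. The scalar recursion is of the type studied by Chung [8]. The supermartingale argument is that of Robbins and Siegmund [9], and its use for convergence rates is developed in [10]. Bounding a number of messages by the variation of a signal is familiar in distributed monitoring [11], and [1], [2] apply the underlying triangle inequality to a single gap. Here it is applied to a deterministic window, so that expectations can be taken.

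### C. Contributions

1. Theorems 3.1 and 3.2 of [1] are proved under their original hypotheses from a single inequality (Lemma 4.1). No transition matrices or general recursion theorem are needed.

2. Theorem 3.3 of [1] is deduced from boundedness of the mean error by a counting argument. No pathwise noise bound or analysis of individual gaps is needed. The argument gives a larger range of exponents under fewer hypotheses (Remark 3.2).

Beyond elementary measure theory, we use one external result: a nonnegative supermartingale converges almost surely [12, Ch. 11].

### D. Paper Organization

Section 2 describes the model, Section 3 states the results, and Section 4 proves them. Section 5 gives two examples, and Section 6 concludes.

**Notations.** The Euclidean norm and its operator norm are written $\|\cdot\|$. The symbol $\otimes$ is the Kronecker product, and $\mathbf 1_N$ is the all-ones vector. The letter $C$ denotes deterministic constants that do not depend on time and may change from line to line. Relations between random variables hold almost surely (a.s.).

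## 2. Preliminaries and Problem Formulation

### A. Graph Preliminaries

The sensors $1,\dots,N$ are the nodes of a fixed digraph with at least one edge and no self-loops. Its adjacency matrix $\mathcal A=[a_{i,j}]$ is nonnegative, with $a_{i,j}>0$ exactly when $j$ sends to $i$. Its Laplacian is $\mathcal L=\operatorname{diag}(\mathcal A\mathbf 1_N)-\mathcal A$, so $\mathcal L\mathbf 1_N=0$. Put $\bar{\mathcal L}=(\mathcal L+\mathcal L^{\sf T})/2$, and let $\mathcal N_i^c$ be the set of nodes to which $i$ sends.

### B. Problem Setup

At time $t=0,1,\dots$, sensor $i$ observes an unknown vector $\theta\in\mathbb R^M$ through

$$y_i(t)=H_i(t)\theta+v_i(t),$$

where $H_i(t)$ is a random matrix known to the sensor and $v_i(t)$ is noise.

**Definition 2.1.** Let $K_i(t)$ count the transmission times of sensor $i$ in $[0,t]$. For $t\ge1$, the *communication rate* is

$$\lambda_c(t)=\frac{\sum_i K_i(t)\,|\mathcal N_i^c|}{t\sum_i|\mathcal N_i^c|}.$$

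The problem is to bound the estimation error and $\lambda_c(t)$ for the algorithm below.

## 3. Main results

Assumptions and theorems are numbered as in [1].

### A. Event-triggered distributed estimation

Fix deterministic initial estimates $x_i(0)$, step sizes $\alpha_i(t)$, and thresholds $f_i(t)\ge0$. Let $\hat x_i(t)$ be the value most recently transmitted by sensor $i$.

**Algorithm 1** ([1]). At time $0$, each sensor transmits $\hat x_i(0)=x_i(0)$. At time $t\ge1$, sensor $i$ transmits and sets $\hat x_i(t)=x_i(t)$ if $\|x_i(t)-\hat x_i(t-1)\|>f_i(t)$. Otherwise it keeps $\hat x_i(t)=\hat x_i(t-1)$. At every $t\ge0$ it then computes

$$x_i(t+1)=x_i(t)+\alpha_i(t)\Big[H_i^{\sf T}(t)\big(y_i(t)-H_i(t)x_i(t)\big)+\sum_j a_{i,j}\big(\hat x_j(t)-x_i(t)\big)\Big].$$

Whether or not sensor $i$ transmits,

$$\|\hat x_i(t)-x_i(t)\|\le f_i(t).\tag{1}$$

### B. Convergence and convergence rate

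Stack the vectors $x_i(t),\hat x_i(t),v_i(t)$ into $X(t),\hat X(t),V(t)$. Let $\bar\alpha(t)$ and $\bar D_H(t)$ be block diagonal, with blocks $\alpha_i(t)I_M$ and $H_i^{\sf T}(t)$ respectively. Let $f_{\max}(t)$ and $f_{\min}(t)$ be the largest and smallest thresholds. Since $\mathcal L\mathbf 1_N=0$, the error $e(t)=X(t)-\mathbf 1_N\otimes\theta$ satisfies

$$e(t+1)-e(t)=\bar\alpha(t)\big(-B(t)e(t)+w(t)+r(t)\big),\tag{2}$$

where

$$B(t)=\mathcal L\otimes I_M+\bar D_H(t)\bar D_H^{\sf T}(t),\qquad w(t)=\bar D_H(t)V(t),\qquad r(t)=(\mathcal A\otimes I_M)\big(\hat X(t)-X(t)\big).$$

Let $\mathcal F(t)=\sigma(\bar D_H(s),V(s):0\le s\le t)$, with $\mathcal F(-1)$ trivial. Then $e(t)$ is $\mathcal F(t-1)$-measurable.

**Assumption 3.1.** Fix $\delta\in[0,1/2)$.

- **(i.a)** There is a positive sequence $\alpha(t)\to0$ with $\sum_t\alpha(t)=\infty$, such that $\alpha_i(t)/\alpha(t)\to1$ for each $i$ and $\frac1{\alpha(t+1)}-\frac1{\alpha(t)}\to\alpha_0\in[0,\infty)$.
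- **(i.b)** $\sum_t\alpha^{2-2\delta}(t)<\infty$.
- **(ii.a)** The sequences $\{\bar D_H(t)\}$ and $\{V(t)\}$ are independent of each other.
- **(ii.b)** $\{V(t)\}$ is a martingale difference sequence, and $\mathbb E\{\|V(t)\|^\rho\mid\mathcal F(t-1)\}\le c_V$ for all $t$, with constants $\rho>2$ and $c_V<\infty$.
- **(ii.c)** There are constants $D,\lambda>0$ and an integer $h\ge1$ such that $\sup_t\|\bar D_H(t)\|^2\le D$ and, for all $m\ge0$,
$$\lambda_{\min}\Bigg[\sum_{t=mh}^{(m+1)h-1}\mathbb E\big\{\bar{\mathcal L}\otimes I_M+\bar D_H(t)\bar D_H^{\sf T}(t)\,\big|\,\mathcal F(mh-1)\big\}\Bigg]\ge\lambda+h\alpha_0\delta.\tag{3}$$
- **(iii.a)** $f_{\max}(t)/\alpha^\delta(t)\to0$.
- **(iii.b)** $\sum_t\alpha^{1-\delta}(t)f_{\max}(t)<\infty$.

**Remark 3.1.** As in the proofs of [1], $c_V$ is a constant. The almost-sure conclusions below also hold when $c_V$ is an a.s. finite random variable (Remark 4.1).

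**Theorem 3.1** (Mean-square convergence). *If Assumption 3.1 (i.a), (ii.a–c) and (iii.a) hold, then $\mathbb E\|e(t)\|^2/\alpha^{2\delta}(t)\to0$.*

*Proof.* See Section 4-B.

**Theorem 3.2** (Almost-sure convergence). *If all of Assumption 3.1 holds, then $e(t)/\alpha^\delta(t)\to0$ a.s.*

*Proof.* See Section 4-C.

### C. Communication rate

Transmissions become rare when the thresholds are large compared with the step sizes.

**Assumption 3.2.** There are positive non-increasing sequences $\bar f(t)$ and $\beta(t)$, and a number $\mu\in(0,1)$, such that

- **(i)** $\bar f(t)\le f_{\min}(t)$ for all $t$;
- **(ii)** $\liminf_{t\to\infty}\bar f(t+\lfloor t^\mu\rfloor)/\bar f(t)>0$;
- **(iii)** $\alpha(t)=O(\beta(t))$;
- **(iv)** $\liminf_{t\to\infty}\bar f(t)/(t^\mu\beta(t))>0$.

**Theorem 3.3** (Communication rate decay). *Suppose that the hypotheses of Theorem 3.1 and Assumption 3.2 hold. Then $\mathbb E\lambda_c(t)=O(t^{-\mu})$, and for every $\gamma\in[0,\mu)$,*

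$$t^\gamma\lambda_c(t)\to0\quad\text{a.s.}$$

*Proof.* See Section 4-D.

**Remark 3.2.** The statement differs from [1, Theorem 3.3] in three ways.

1. The result in [1] requires $\mu\in[1/2,1)$ and covers $\gamma<2\mu/(2\mu+1)$. For such $\mu$ we have $2\mu/(2\mu+1)\le\mu$, with strict inequality when $\mu>1/2$.

2. Conditions (i.b) and (iii.b) of Assumption 3.1 are not needed here.

3. Condition (iii) is printed in [1] as $\beta(t)=O(\alpha^\kappa(t))$, where $\kappa=1-2(1-\delta)/\rho\in(0,1)$. The proof in [1, Section 4-D] uses $\alpha^\kappa(t)=O(\beta(t))$, and the example in [1, Remark 3.8] has $\beta=\alpha^\kappa$. The printed condition must therefore be understood as equality of orders. Read only as an upper bound on $\beta$, it would make the theorem false (Example 2). Since $\alpha(t)\le\alpha^\kappa(t)$ for large $t$, the condition used in [1] implies our (iii).

## 4. Proofs of the main results

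The hypotheses of Theorem 3.1 are in force throughout this section. Every $o(\cdot)$ term is deterministic, and "large" means beyond a deterministic index.

### A. A drift inequality

The terms in (2) satisfy

$$\|B(t)\|\le C,\qquad \|r(t)\|\le Cf_{\max}(t)\le C,\tag{4}$$

$$\mathbb E\{w(t)\mid\mathcal F(t-1)\}=0,\qquad \mathbb E\{\|w(t)\|^2\mid\mathcal F(t-1)\}\le C.\tag{5}$$

Indeed, (4) follows from (ii.c), (1) and (iii.a). By (ii.a) and (ii.b), $V(t)$ has conditional mean zero given $V(0),\dots,V(t-1)$ and the entire sequence $\{\bar D_H(s)\}$. The tower property then gives the first part of (5). Jensen's inequality gives the second, with $C=Dc_V^{2/\rho}$. By induction in (2), each $e(t)$ is square integrable.

Divide time into blocks $T_m=\{mh,\dots,(m+1)h-1\}$, and put

$$\eta_m=\alpha(mh),\qquad \varphi_m=\sum_{t\in T_m}f_{\max}(t),\qquad U_m=\frac{\|e(mh)\|^2}{\eta_m^{2\delta}}.$$

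For $0\le k\le h$, condition (i.a) gives

$$\frac{\eta_m}{\alpha(mh+k)}=1+\eta_m\Big(\frac1{\alpha(mh+k)}-\frac1{\alpha(mh)}\Big)=1+k\alpha_0\eta_m+o(\eta_m).\tag{6}$$

Hence $\|\bar\alpha(t)-\eta_mI\|=o(\eta_m)$ for $t\in T_m$, and $\sum_m\eta_m=\infty$. With (iii.a), we also get $\varphi_m=o(\eta_m^\delta)$.

**Lemma 4.1.** *For all large $m$ and $0\le k\le h$,*

$$\mathbb E\{\|e(mh+k)-e(mh)\|^2\mid\mathcal F(mh-1)\}\le C\eta_m^2\big(1+\|e(mh)\|^2\big),\tag{7}$$

$$\mathbb E\{U_{m+1}\mid\mathcal F(mh-1)\}\le(1-\lambda\eta_m)U_m+b_m,\tag{8}$$

*where $b_m=C\big(\eta_m^{2-2\delta}+\eta_m^{1-2\delta}\varphi_m^2\big)$.*

*Proof.* Write $n=mh$, $\eta=\eta_m$, $\varphi=\varphi_m$, $z=e(n)$, $d(t)=e(t)-z$, and $\mathbb E_n=\mathbb E\{\cdot\mid\mathcal F(n-1)\}$. For $t\in T_m$, (2) and (4) give

$$\|d(t+1)\|\le(1+C\eta)\|d(t)\|+C\eta\big(1+\|z\|+\|w(t)\|\big).$$

Squaring and using (5), we get $\mathbb E_n\|d(t+1)\|^2\le C\,\mathbb E_n\|d(t)\|^2+C\eta^2(1+\|z\|^2)$. At most $h$ iterations from $d(n)=0$ prove (7).

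Next, sum (2) over the block:

$$d(n+h)=-\eta\sum_{t\in T_m}B(t)z+\sum_{t\in T_m}\bar\alpha(t)w(t)+R,$$

$$R=\sum_{t\in T_m}\Big[\big(\eta I-\bar\alpha(t)\big)B(t)z-\bar\alpha(t)B(t)d(t)+\bar\alpha(t)r(t)\Big].$$

A quadratic form depends only on the symmetric part of its matrix, so (3) gives $\mathbb E_n\sum_{t\in T_m}z^{\sf T}B(t)z\ge(\lambda+h\alpha_0\delta)\|z\|^2$. The noise sum has conditional mean zero by (5). By (4) and (7),

$$\mathbb E_n\|R\|\le o(\eta)\|z\|+C\eta^2(1+\|z\|)+C\eta\varphi\le o(\eta)\|z\|+C\eta(\eta+\varphi).$$

Therefore

$$\begin{aligned}
\mathbb E_n\|e(n+h)\|^2&=\|z\|^2+2z^{\sf T}\mathbb E_nd(n+h)+\mathbb E_n\|d(n+h)\|^2\\
&\le\big[1-2(\lambda+h\alpha_0\delta)\eta+o(\eta)\big]\|z\|^2+C\eta(\eta+\varphi)\|z\|+C\eta^2\\
&\le\big[1-(\tfrac32\lambda+2h\alpha_0\delta)\eta+o(\eta)\big]\|z\|^2+C(\eta^2+\eta\varphi^2).
\end{aligned}$$

The last step uses $s\|z\|\le\frac\lambda2\|z\|^2+\frac{s^2}{2\lambda}$ with $s=C(\eta+\varphi)$.

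Finally, multiply by $\eta_{m+1}^{-2\delta}$, which equals $\eta^{-2\delta}\big(1+2h\alpha_0\delta\eta+o(\eta)\big)$ by (6). The terms in $\alpha_0$ cancel to first order, and the coefficient of $U_m$ becomes $1-\frac32\lambda\eta+o(\eta)$. This is at most $1-\lambda\eta$ for large $m$, which proves (8). ∎

### B. Proof of Theorem 3.1

Since $\delta<1/2$ and $\varphi_m=o(\eta_m^\delta)$, we have $b_m=o(\eta_m)$. Fix $\varepsilon>0$. For large $m$, both $b_m\le\varepsilon\lambda\eta_m$ and $\lambda\eta_m<1$ hold, so (8) gives

$$\mathbb EU_{m+1}-\varepsilon\le(1-\lambda\eta_m)(\mathbb EU_m-\varepsilon).$$

Iterating and using $\sum_m\eta_m=\infty$ yields $\limsup_m\mathbb EU_m\le\varepsilon$. Thus $\mathbb EU_m\to0$. In particular, $\mathbb E\|e(mh)\|^2$ is bounded.

To handle the times inside a block, let $W_m=\eta_m^{-2\delta}\sum_{t\in T_m}\|e(t)-e(mh)\|^2$. For large $m$, (6) and (7) give

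$$\max_{t\in T_m}\frac{\|e(t)\|^2}{\alpha^{2\delta}(t)}\le C(U_m+W_m),\qquad \mathbb EW_m\le C\eta_m^{2-2\delta}.\tag{9}$$

Taking expectations in the first inequality proves the theorem. ∎

### C. Proof of Theorem 3.2

For large $m$,

$$\eta_m^{1-2\delta}\varphi_m^2\le\eta_m^{1-\delta}\varphi_m\le C\sum_{t\in T_m}\alpha^{1-\delta}(t)f_{\max}(t),$$

so (i.b) and (iii.b) give $\sum_mb_m<\infty$. By (8), the sequence $U_m+\sum_{j\ge m}b_j$ is, for large $m$, a nonnegative supermartingale with respect to $\mathcal F(mh-1)$. It therefore converges a.s. Its mean tends to zero by Section 4-B, so its limit is zero by Fatou's lemma. Hence $U_m\to0$ a.s.

By (9) and (i.b), $\sum_m\mathbb EW_m<\infty$, so $W_m\to0$ a.s. as well. The first inequality in (9) completes the proof. ∎

### D. Proof of Theorem 3.3

Fix a sensor $i$. Theorem 3.1 gives $\sup_t\mathbb E\|e(t)\|<\infty$. By (2), (4), (5) and Assumption 3.2 (iii), for large $t$,

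$$\mathbb E\|x_i(t+1)-x_i(t)\|\le C\alpha(t)\le C\beta(t).\tag{10}$$

Consider a window $(n,n+\ell]$ with integer endpoints, where $n$ is large and $1\le\ell\le n^\mu$. By Assumption 3.2 (i), (ii) and (iv), there is a constant $c>0$ such that, throughout the window,

$$f_i(t)\ge\bar f(n+\lfloor n^\mu\rfloor)\ge c\,n^\mu\beta(n).$$

Let $J$ be the number of transmissions of sensor $i$ in the window. If $\sigma<\tau$ are two consecutive ones, the triggering rule gives $\|x_i(\tau)-x_i(\sigma)\|>f_i(\tau)$. Summing over these pairs and using the triangle inequality,

$$(J-1)\,c\,n^\mu\beta(n)\le\sum_{t=n}^{n+\ell-1}\|x_i(t+1)-x_i(t)\|.$$

This also holds trivially when $J\le1$. By (10) and the monotonicity of $\beta$, the right side has mean at most $Cn^\mu\beta(n)$. Hence $\mathbb EJ\le C$ for every such window.

For large $j$, the interval $(2^j,2^{j+1}]$ is covered by at most $3\cdot2^{j(1-\mu)}$ windows with $n\ge2^j$ and $\ell=\lfloor2^{j\mu}\rfloor$. Summing a geometric series gives $\mathbb EK_i(2^j)\le C2^{j(1-\mu)}$. By Definition 2.1,

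$$\max_{2^{j-1}<t\le2^j}\lambda_c(t)\le Z_j:=2^{1-j}\sum_iK_i(2^j),\qquad \mathbb EZ_j\le C2^{-j\mu}.$$

This proves $\mathbb E\lambda_c(t)=O(t^{-\mu})$. For $0\le\gamma<\mu$, the series $\sum_j2^{j\gamma}Z_j$ has finite mean, so its terms tend to zero a.s. Therefore $t^\gamma\lambda_c(t)\to0$ a.s. ∎

**Remark 4.1.** Conditions (ii.a) and (ii.b) enter only through (5), so all three theorems hold with (5) in their place.

This also covers an a.s. finite random $c_V$. Keep the filtration, and multiply $V(t)$ by the $\mathcal F(t-1)$-measurable indicator of the event $\{\mathbb E\{\|V(t)\|^\rho\mid\mathcal F(t-1)\}\le k\}$. The modified noise satisfies (5), and the run of the algorithm is unchanged on $\{c_V\le k\}$. Letting $k\to\infty$ gives the almost-sure conclusions of Theorems 3.2 and 3.3.

## 5. Examples

### A. Example 1

Take $\alpha_i(t)=\alpha(t)=(t+1)^{-p}$ and $f_i(t)=(t+1)^{-q}$ with $0<q<p<1$, and suppose that Assumption 3.1 (ii.a–c) holds. Here $\alpha_0=0$, so Theorem 3.1 applies whenever $0\le\delta<\min\{q/p,1/2\}$. Assumption 3.2 holds with $\bar f=f_i$, $\beta=\alpha$ and $\mu=p-q$. Thus

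$$\mathbb E\|e(t)\|^2=o(t^{-s})\ \text{ for }s<\min\{2q,p\},\qquad \lambda_c(t)=o(t^{-\gamma})\ \text{ a.s. for }\gamma<p-q.$$

Raising $q$ towards $p/2$ improves the first bound and weakens the second, which is the tradeoff discussed in [1].

The simulations in [1] use $p=0.7$ and $q=0.5$. These exponents fall outside [1, Theorem 3.3], which needs $\mu\ge1/2$. The present theorem covers them for every $\gamma<0.2$.

### B. Example 2

This example shows that a lower bound on $\beta$ is needed in Assumption 3.2. Take $N=2$, $M=1$, $a_{1,2}=a_{2,1}=1$ and $H_i(t)=1$, and let the $v_i(t)$ be independent uniform signs. Set

$$\alpha_i(t)=\alpha(t)=(t+1)^{-1},\qquad f_i(t)=\bar f(t)=(t+1)^{-2},\qquad \beta(t)=(t+1)^{-5/2}.$$

Assumption 3.1 holds with $\delta=0$, $\rho=4$ and $h=\lambda=1$. Assumption 3.2 (i), (ii) and (iv) hold with $\mu=1/2$. The upper bound $\beta(t)=O(\alpha^\kappa(t))$ holds too, with $\kappa=1/2$.

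By Theorem 3.2, $e(t)\to0$ a.s. Since $r(t)\to0$ and $|v_i(t)|=1$, (2) gives $(t+1)|x_i(t+1)-x_i(t)|\to1$ a.s. If sensor $i$ is silent at time $t+1$, however, then $\hat x_i(t+1)=\hat x_i(t)$, and (1) gives $|x_i(t+1)-x_i(t)|\le2(t+1)^{-2}$. Each sensor is therefore silent only finitely often, and $\lambda_c(t)\to1$ a.s.

## 6. Conclusion

The three theorems of [1] follow from a drift inequality for the normalized squared error and a count of messages by expected path length. The count yields every decay exponent below $\mu$. It ignores cancellation between successive noise terms, and we do not claim that $\mu$ is optimal. Using that cancellation is a natural route to sharper bounds.

## References

[1] X. He, Y. Xing, J. Wu, and K. H. Johansson, "Event-triggered distributed estimation with decaying communication rate," arXiv:2103.06035, 2021.

[2] X. He, Q. Liu, J. Wu, and K. H. Johansson, "Distributed parameter estimation under event-triggered communications," arXiv:1903.00048, 2019.

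[3] J. Wang, T. Li, and X. Zhang, "Decentralized cooperative online estimation with random observation matrices, communication graphs and time delays," arXiv:1908.08245, 2019.

[4] J. Ke, X. Lu, Y. Zhao, and J.-F. Zhang, "Signal-comparison-based distributed estimation under decaying average data rate communications," arXiv:2405.18694, 2024.

[5] R. Srikant and L. Ying, "Finite-time error bounds for linear stochastic approximation and TD learning," in *Conference on Learning Theory*, 2019.

[6] G. Wang, B. Li, and G. B. Giannakis, "A multistep Lyapunov approach for finite-time analysis of biased stochastic approximation," arXiv:1909.04299, 2019.

[7] H.-F. Chen, *Stochastic Approximation and Its Applications*. Kluwer, 2002.

[8] K. L. Chung, "On a stochastic approximation method," *Annals of Mathematical Statistics*, vol. 25, pp. 463–483, 1954.

[9] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, pp. 233–257, Academic Press, 1971.

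[10] R. L. Karandikar and M. Vidyasagar, "Convergence rates for stochastic approximation: Biased noise with unbounded variance, and applications," arXiv:2312.02828, 2023.

[11] D. Felber and R. Ostrovsky, "Variability in data streams," arXiv:1502.07027, 2015.

[12] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.
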